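# CONVERGENCE OF FRONT-TRACKING GRADIENTS FOR NONCONVEX CONSERVATION LAWS WITH PIECEWISE CONSTANT CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimization of initial data for a scalar conservation law in one space dimension. The flux is $C^1$ and consists of finitely many strictly convex and strictly concave arcs. The control is a step function with any fixed number of jumps, whose positions and values are variable. We prove that, as the polygonal flux is refined, the gradients computed by Front-Tracking converge to the gradient of the exact objective at almost every control. Nothing is assumed about the wave interactions or the time horizon. Moreover, along every absolutely continuous path of controls whose values avoid the inflection points, all limits of discrete gradients satisfy the chain rule almost everywhere.

**Mathematics Subject Classification.** 35L65, 49J52, 49M25, 65M12.

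**Keywords and phrases.** Front-tracking, nonconvex flux, convergence of gradients, conservative fields.

## 1. Introduction

Conservation laws with nonconvex flux describe two-phase flow, sedimentation and traffic. To optimize such a model by Front-Tracking, one replaces the flux by a polygon, solves the resulting problem exactly [8, 14], and differentiates the discrete objective. Gugat, Herty, Klar and Leugering [13] proposed this procedure and computed the one-sided derivatives for one Riemann problem and one fixed polygon. To serve the original model, these derivatives should approach those of the exact objective as the polygon is refined. Convergence of the states does not imply this, since the gradients could oscillate.

We prove that they converge at almost every step control, for every $C^1$ flux made of finitely many strictly convex or concave arcs. We also show that their limits form a conservative field in the sense of Bolte and Pauwels [1], on the set of controls whose values avoid the inflection points. This yields an exact descent identity for the limits of the gradient method.

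For convex fluxes, differentiability with respect to the data is due to Bressan and Guerra [4], Bouchut and James [2] and Ulbrich [19]. The convergence of discrete sensitivities and adjoints is studied in [12, 17]. Tangent vectors for piecewise smooth solutions were introduced in [5]; see [3, 10] for recent developments. To our knowledge, no convergence theorem for gradients was available for nonconvex fluxes with arbitrary interactions. In this case characteristics can leave a shock, shocks can split, and the one-sided Lipschitz estimate of the convex theory fails. Furthermore, the discrete gradient depends on the order of nearly simultaneous interactions, which the limit solution does not determine.

We do not try to identify this order. Instead we split the potential of the solution into convex and concave blocks and compare two nearby controls through their tangent planes. A Sard-type argument shows that, for almost every control on a path, each degenerate interaction is translated rigidly to first order. Its internal structure is then irrelevant.

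Several ingredients have known antecedents. Evans [11] represents tangent planes as averages of initial ones, the one-sided comparison is an envelope argument in the spirit of Danskin [9], and the boundary step resembles the treatment of state constraints in [18].

Section 2 recalls the Cauchy problem and Section 3 states the main result. Sections 4 and 5 give estimates for Front-Tracking and describe its limits. Sections 6 and 7 compare two such limits, and Section 8 completes the proof. Examples follow in Section 9 and a summary in Section 10.

## 2. Cauchy problem

We consider entropy solutions of
$$u_t+f(u)_x=0,\qquad u(0,\cdot)=u_0, \tag{1}$$
under the following assumption.

**(F)** $f\in C^1([m,M])$, and there is a finite set $\Sigma\subset(m,M)$ such that $f$ is alternately strictly convex and strictly concave on the components of $(m,M)\setminus\Sigma$.

We call these components *phases* and put $S=\max|f'|$. For a partition $\Delta$ of $[m,M]$ with mesh size $|\Delta|$, let $f_\Delta$ be the piecewise linear interpolant of $f$. The *potential* $U$ is defined by $U_x=u$, $U_t=-f(u)$, $U(0,0)=0$, and likewise for $f_\Delta$. We use the following known facts [7, 8, 14, 15].

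**Lemma 2.1.**

*(a) Solutions stay between the extreme values of the datum, their total variation does not increase, and they satisfy the $L^1$ contraction on cones of speed $S$.*

*(b) Let $|\Delta_n|\to0$, and let the data converge in $L^1_{loc}$ with bounded total variation. Then the solutions for $f_{\Delta_n}$ converge to $u$ in $L^1_{loc}$ at each time, and the potentials converge locally uniformly.*

*(c) $U$ is a viscosity solution of $U_t+f(U_x)=0$. Any two Lipschitz viscosity solutions with slopes in $[m,M]$ satisfy, for $s<t$,*
$$|U-\tilde U|(t,x)\le\max\{|U-\tilde U|(s,y):|y-x|\le S(t-s)\}.$$

For the flux $f_\Delta$ and step data, the solution has finitely many straight fronts. Each Riemann problem is solved by the convex or concave envelope. A front with left state $u^-$, right state $u^+$ and speed $\sigma$ satisfies Oleinik's condition
$$(u^+-u^-)\big(f_\Delta(q)-f_\Delta(u^\pm)-\sigma(q-u^\pm)\big)\ge0\quad\text{for $q$ between $u^-$ and $u^+$}. \tag{2}$$
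In terms of one-sided derivatives, this implies
$$\min f_\Delta'(u^+\pm)\le\sigma\le\max f_\Delta'(u^-\pm). \tag{3}$$

## 3. Main result: convergence of the gradients

Fix $N\ge1$ and let
$$\Omega=\{p=(x_1,\dots,x_N,c_0,\dots,c_N):\ x_1<\dots<x_N,\ c_i\in(m,M)\setminus\Sigma\}.$$
The control $p$ represents the step function with jumps at the $x_i$ and values $c_i$. Given $T>0$, $x_L<x_R$ and $g\in C^1([x_L,x_R]\times[m,M])$, define
$$I(p)=\int_{x_L}^{x_R}g(x,u(T,x;p))\,dx .$$
Let $I_\Delta$ be the same objective for the flux $f_\Delta$. By Lemma 2.1(a), $I$ and $I_\Delta$ are locally Lipschitz with a constant $C\|g_u\|_\infty$ independent of $\Delta$. We write $\partial I_\Delta$ for Clarke's generalized gradient [6].

**Definition 3.1.** $D(p)$ is the convex hull of all limits of sequences $\zeta_n\in\partial I_{\Delta_n}(p_n)$ with $|\Delta_n|\to0$ and $p_n\to p$.

The map $D$ is locally bounded and has nonempty values. Its graph is closed by a diagonal argument.

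**Theorem 3.2.** *Assume (F).*

*(i) For every absolutely continuous curve $\gamma:[0,1]\to\Omega$ and almost every $r$,*
$$\frac{d}{dr}I(\gamma(r))=\zeta\cdot\gamma'(r)\qquad\text{for all }\zeta\in D(\gamma(r)).$$

*(ii) At almost every $p\in\Omega$, the function $I$ is strictly differentiable and $D(p)=\{\nabla I(p)\}$. At such $p$,*
$$|\Delta_n|\to0,\quad p_n\to p,\quad\zeta_n\in\partial I_{\Delta_n}(p_n)\qquad\Longrightarrow\qquad\zeta_n\to\nabla I(p).$$
*In particular, $\nabla I_\Delta\to\nabla I$ in $L^k_{loc}(\Omega)$ for every $k<\infty$.*

**Corollary 3.3.** *Let $|\Delta_n|\to0$ and $\alpha_n\downarrow0$. Let $\gamma_n$ interpolate linearly, at the times $j\alpha_n$, iterates*
$$p^{j+1}\in p^j-\alpha_n\,\partial I_{\Delta_n}(p^j).$$
*Assume that the sets $\gamma_n([0,R])$ lie in one compact subset of $\Omega$. Then a subsequence converges uniformly, and every limit $\gamma$ satisfies*
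$$I(\gamma(0))-I(\gamma(R))=\int_0^R|\gamma'|^2\,dr=\int_0^R\operatorname{dist}\big(0,D(\gamma(r))\big)^2\,dr .$$

**Remark 3.4.** The null sets in Theorem 3.2 do not depend on the partitions, and Corollary 3.3 requires no relation between step size and mesh size. Every one-sided partial derivative of $I_\Delta$ is a component of an element of $\partial I_\Delta$, so (ii) covers the derivatives considered in [13]. The exceptional set in (i) cannot be removed even if $I\circ\gamma$ is constant; see Section 9.2.

## 4. Front-Tracking and its sensitivities

For fixed $\Delta$ and $N$, the algorithm uses a bounded number of rational operations and comparisons. Hence the following holds for $p$ outside a closed null set:

- the $c_i$ are distinct and are not nodes of $\Delta$;
- the pattern of fronts is locally constant, including its position relative to the line $t=T$ and the points $(T,x_L)$, $(T,x_R)$;
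- all coordinates depend smoothly on $p$, and $I_\Delta$ is $C^1$ near $p$.

We call such $p$ *regular*.

Cut the half-plane along all fronts and at all interaction times. The closures of the resulting trapezoids, which may be triangles or unbounded, are the *cells*. On a cell with value $v$, the potential coincides with an affine function $\ell$, the *plane* of the cell, with $\ell_x=v$ and $\ell_t=-f_\Delta(v)$.

Fix a direction $d$ in the space of controls. A *state* is a quadruple $(t,x,v,w)$, where $(t,x)$ lies in a cell with value $v$, and $w$ is the derivative of $\ell(t,x;p)$ with respect to $p$ in the direction $d$.

At an interaction point or an initial jump, all adjacent planes agree. Differentiating this fact shows that all states there satisfy
$$w=\kappa-\xi v+\tau f_\Delta(v), \tag{4}$$
where $\tau,\xi,\kappa$ are the derivatives of the time, the position and the potential of that point. At initial jumps, $\tau=0$. We denote the outer states of an interaction by $u_l,u_r$, and say that the intermediate cells of the outgoing fan are *born* there.

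**Lemma 4.1.**

*(a) Every state lies on a backward polygonal line, called a characteristic, which ends at $t=0$ or at a point of birth. Along it, $\ell$, $v$ and $w$ are constant, and the speed lies between $f'_\Delta(v-)$ and $f'_\Delta(v+)$.*

*(b) For a cell born at an interaction, $(v,f_\Delta(v),w,\ell)$ is a convex combination of the corresponding data of the incoming states, $u_l$ and $u_r$ included.*

*(c) For any $\kappa,\xi,\tau$ and $s<t$, the value of $|w-\kappa+\xi v-\tau f_\Delta(v)|$ at $(t,x)$ is at most its maximum over the states at time $s$ within distance $S(t-s)$ of $x$.*

*Proof.* (a) By (3), each point of a cell is joined to the base of that cell by a segment with such a speed. If $v$ is a node, then $w$ is constant on the cell. If $v=c_i$, then $w$ is an affine function of $x-f'_\Delta(c_i)t$. Now repeat the construction in the preceding cell.

(b) Let $u_l<u_r$. The point $(v,f_\Delta(v))$ lies on or below the chord from $u_l$ to $u_r$. Some incoming increasing front has $v$ between its states, and by (2) the point lies on or above the chord of that front. It therefore lies in the convex hull of the incoming points of the graph. The assertion follows from (4) and the agreement of the planes at the interaction. The case $u_l>u_r$ is symmetric.

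(c) This follows from (a) and (b). □

**Lemma 4.2.** *For each compact subset of $\Omega$ there is $\mu>0$ such that, for $p$ in this set and $|\Delta|$ small, all values of the solution have distance at least $\mu$ from $\Sigma\cup\{m,M\}$.*

*Proof.* Only $\Sigma$ needs attention. After a reflection of $x$ and affine normalizations, we may consider an inflection point at $0$, with $f(0)=f'(0)=0$, and $f$ concave to its left and convex to its right.

We claim that for every small $a>0$ there is $b=b(a)\in(0,a)$ with the following property for fine partitions. If $|u_l|\ge a$, every intermediate state $v$ of a Riemann solution satisfies $|v|\ge b$. If $v$ has the sign of $u_l$, then even $|v|\ge a$.

Suppose that intermediate states tend to $0$ as $|\Delta|\to0$. For increasing fans we have $u_l\le-a$, and the supporting lines at $v$ converge to the zero function. This gives $f\ge0$ on $[-a,0]$, which is false. Decreasing fans give $f\le0$ on $[0,a]$, which is also false. Next, if $u_l\ge a>v\ge b$, then $v$ would be a concave corner of $f_\Delta$ in a region where $f_\Delta$ is convex. Negative values are treated alike. This proves the claim.

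Choose a small $a_0\le\min|c_i|$ and put $a_{i+1}=b(a_i)$. Label each initial jump that crosses $0$ by its index. An outgoing front that crosses $0$ inherits the label of an incoming one, so labels increase from left to right. The following property is preserved whenever a Riemann problem is solved: all values satisfy $|u|\ge a_N$, and those to the left of label $i$ satisfy $|u|\ge a_{i-1}$. Indeed, new values with the sign of $u_l$ inherit its bounds. The other new values lie to the right of the outgoing label $i$ and satisfy $|u|\ge a_i$. □

From now on $|\Delta|$ is small compared with $\mu$. A cell is *positive* in a convex phase and *negative* in a concave phase. A front is positive if it increases and negative if it decreases. All fronts and intermediate cells of one Riemann solution have the same sign.

A *rarefaction front* joins two cells of one phase and has their sign. By (2) it lies on a single linear piece of $f_\Delta$. Adjacent rarefaction fronts do not approach each other.

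We assume that $d$ is bounded and has zero components for $c_0$ and $c_N$. Then $|w|\le C$ by Lemma 4.1(c).

**Lemma 4.3.**

*(a) If the outer states of an interaction lie in one phase, then no rarefaction front leaves it and no cell is born there.*

*(b) Across every rarefaction front, the jumps satisfy $|[w]|\le L|[v]|$, with $L$ independent of $\Delta$.*

*Proof.* Let a rarefaction front with speed $\sigma_0$ leave an interaction. Assume that it lies in a convex phase $J$.

If $u_l\in J$, then (3) and convexity show that the first incoming speed is at most $\sigma_0$. The incoming speeds strictly decrease from left to right, so all of them are at most $\sigma_0$. Similarly, if $u_r\in J$, all of them are at least $\sigma_0$. Both cannot hold. This proves (a), since a Riemann solution within one phase is a single front or consists of rarefaction fronts.

If $u_l\notin J$, the chord from $u_l$ to the left state of our front has slope at most $\sigma_0$. If $u_l\in J$, some incoming front changes phase, and its speed is at most $\sigma_0$. The same reasoning applies on the right. Thus $\sigma_0$ lies between the slopes of two chords, each joining states of different phases at this interaction.

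By (4), $|\xi-\tau\sigma|\le2C/\mu$ for these two slopes $\sigma$, and hence for $\sigma_0$. The ratio $[w]/[v]=\tau\sigma_0-\xi$ is constant along the front, because $\sigma_0$ is locally independent of $p$. For fronts starting at $t=0$, this ratio is bounded by $|d|$. □

## 5. Convex and concave blocks of the potential

### 5.1. Pieces and junctions

At a time without interactions, list the cells and fronts from left to right. A *piece* is a maximal run of equal sign in this list. Two adjacent pieces meet at a *junction*, where one of them owns a cell and the other owns a front. We call the owner of the cell *upstream* and the other piece *downstream*. Since the pieces lie on a line, this relation has no cycles.

We count the junctions. We also count the pairs consisting of a front and a point of $\Sigma$ between its states.

**Lemma 5.1.** *Neither count increases. On a time interval where both are constant, the following holds.*

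*(a) The pieces persist, together with the orientation of each junction and the phase of its upstream cell.*

*(b) At an interaction, the outgoing fronts and newborn cells belong to one piece. So do the incoming fronts, except for at most one rarefaction front on each side, which comes from an upstream neighbor. Cells are born only if such a front is present.*

*(c) Let $(t,X(t),V(t),W(t))$ be the upstream state at a junction. Then $X$ is Lipschitz, $V$ is monotone with steps of size at most $|\Delta|$, and, after enlarging $L$,*
$$|W(t_2)-W(t_1)|\le L|V(t_2)-V(t_1)|+L\int_{t_1}^{t_2}|X'-f'_\Delta(V+)|\,dt. \tag{5}$$

*Proof.* If $u_l=u_r$, no front leaves and the first count drops. Let $u_l<u_r$. Everything that leaves between the outer cells is positive, and some incoming front is positive. So neither count increases.

Suppose that neither drops. Then the incoming list has a single positive run, possibly with negative runs beginning at $u_l$ and ending at $u_r$. No negative front changes phase. Each negative run therefore consists of cells of one concave phase joined by rarefaction fronts, and it contains at most one front.

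The positive incoming fronts have decreasing speeds. By (2), $f_\Delta$ lies above the chord joining the first and the last of their states. If there is no negative front, a single front therefore leaves. This proves (a) and (b).

The upstream cell of a junction changes only when a rarefaction front is absorbed. Thus (c) follows from Lemma 4.3(b) and the form of $w$ within a cell. □

### 5.2. Passage to the limit

Let $|\Delta_n|\to0$ and let $p_n\to p\in\Omega$ be regular, with solutions $u_n$ and potentials $U_n$. The two counts drop a bounded number of times. After passing to a subsequence, we find times $0=t_0<\dots<t_K=T$ such that no drops accumulate inside any *period* $(t_k,t_{k+1})$.

We may assume that, in each period, the list of pieces, orientations and junction phases is independent of $n$. By Helly's theorem, the junction functions $X_n,V_n,W_n$ may be assumed to converge pointwise to functions $X,V,W$.

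**Lemma 5.2.** *The functions $X,V,W$ are continuous in each period and extend continuously to its closure. The convergence is locally uniform in the period.*

*Proof.* By monotonicity and (5), it suffices to prove that $V$ is continuous. We treat upstream pieces first. By symmetry, consider a positive piece that is upstream at its right end, with $V$ in the convex phase $J$.

Cells can be born in this piece only if it is downstream at its left end. Let $a(t)$ be the limit value at that junction, which is continuous by induction. At a birth, a rarefaction front from $u_l$ to $u_m<u_l$ is absorbed.

The supporting line of the envelope at a new value $v$ lies below $f_{\Delta_n}$ at $u_l$ and $u_r$. It lies above $f_{\Delta_n}$ at $u_m$, because $f_{\Delta_n}$ lies above its chord on $[u_m,u_r]$. Since $|u_l-u_m|\le|\Delta_n|$, every limit of birth times and values satisfies
$$f(a(t))=f(v)+f'(v)(a(t)-v). \tag{6}$$
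As $a(t)$ lies below $J$, the right-hand side is strictly decreasing in $v\in J$.

Suppose that $V$ jumps at a time $s$. Choose $v_1<v_2$ inside the jump, neither of which solves (6) at $t=s$. Cells with values tending to $v_1$ and $v_2$ reach the junction at times tending to $s$. For some $\rho>0$, their characteristics extend back to time $s-\rho$. There their positions tend to $X(s)-\rho f'(v_i)$. Hence the larger value lies to the left of the smaller one, which is impossible in a positive piece. □

A piece consisting of one front between two cells of the same phase is an *inner shock*. Its strength does not increase during a period. We subdivide the periods so that the limit strength of each inner shock is either always positive or always zero. In the second case we call it a *ghost*. At both junctions of a ghost, $V$ is constant and $X'=f'(V)$. Hence $W$ is constant there by (5).

Delete the ghosts from the list and join their neighbors. The resulting runs are the *blocks*. From now on, "junction" means a junction between blocks. In the limit, a block $B$ occupies a closed interval $B(t)$, possibly a point. On this interval $U(t,\cdot)$ is convex if $B$ is positive and concave if $B$ is negative.

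A *limit state* of $B$ is a subsequential limit $(t,x,v,w)$ of its states, with $t$ in the period. At the final time $t^*$ of the period, we define limit states by taking a further limit $t\uparrow t^*$. The plane of a limit state is
$$\ell(t',y)=U(t,x)+v(y-x)-f(v)(t'-t).$$
It supports $U(t,\cdot)$ on $B(t)$, from below in a positive block and from above in a negative block.

We state the next lemma for one of four symmetric configurations.

**Lemma 5.3.** *Let $s$ lie in a period, and let a positive block be upstream at its right end $X$. There is $c>0$ such that for each $\varepsilon>0$ there is $\rho>0$ with*
$$|u_n-V(s)|\le\varepsilon\ \text{ on }(X_n(t)-\rho,X_n(t)),\qquad u_n\le V(s)-c\ \text{ on }(X_n(t),X_n(t)+\rho)$$
*for $|t-s|\le\rho$ and large $n$. The same $c,\rho$ serve for any other limit with the same lists whose times $t_k$ and functions $V$ are sufficiently close to the given ones.*

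*Proof.* The junction front either changes phase or is an inner shock that is not a ghost. Near time $s$ its strength is therefore at least $3c$, for some $c\in(0,\mu/2)$. By (2), its speed is at most the slope of the chord of $f_{\Delta_n}$ over $[V_n-c,V_n]$.

Take $\varepsilon$ small. Choose $\rho_0$ such that $[s-2\rho_0,s+2\rho_0]$ lies in the period and $|V(t)-V(s)|<\varepsilon/2$ on it. By strict convexity, the junction speed on this interval is at most $f'(V(s)-\varepsilon)-2\nu$, for some $\nu>0$.

Consider the maximal run of cells that ends at the junction, is joined by rarefaction fronts, and has values at least $V(s)-\varepsilon$. It is never empty. By (3), its left end has speed at least $f'(V(s)-\varepsilon)-\nu$ for large $n$. By Lemma 4.3(a), that end cannot jump to the left. So the length of the run, if finite, decreases at rate at least $\nu$. It must therefore be at least $\nu\rho_0$ when $|t-s|\le\rho_0$. This proves the first estimate.

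The second estimate holds in the negative block, where the values decrease apart from ghosts. If that block ends within distance $\rho$, the first estimate shows that it is downstream at its other end as well. The first estimate for the next block then gives the bound beyond that end. All choices are stable under the stated perturbations. □

Call $x$ a *jump point* at $t^*$ if the limit states at $(t^*,x)$ do not all have the same value $v$.

**Lemma 5.4.** *There are finitely many jump points, and every junction ends in one. Away from them, $U(t^*,\cdot)$ is $C^1$.*

*Proof.* Suppose that all values at $(t^*,x)$ lie in one phase, say a convex one. By Lemma 4.3(a), births do not accumulate at any nearby point with $t<t^*$. So each limit state at $(t^*,x)$ continues backward, for a fixed time, along the line of speed $f'(v)$.

If no junction ends at $x$, two different values would contradict monotonicity in the block, as in Lemma 5.2.

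If a junction ends at $x$, it belongs to an inner shock. Suppose that only one value $v$ occurs. The backward characteristics from the two sides of the shock then converge to the same line, and they enclose the shock. By Lemma 5.3, both limit values of the shock equal $v$ at earlier times. It would thus be a ghost, a contradiction.

The remaining jump points lie inside a block and have values in different phases. At each of them $u(t^*,\cdot)$ jumps by at least $\mu$, so their number is finite. The last assertion follows from the definition of jump points. □

## 6. Comparison of two limits

Let $\gamma$ be an absolutely continuous curve in $\Omega$ on which $c_0$ and $c_N$ are constant. Let $E$ be a set of parameters, not necessarily measurable, on which $\gamma'$ exists and is bounded. For each $r\in E$, suppose that a sequence as in Section 5.2 has been chosen, with $p=\gamma(r)$ and $d=\gamma'(r)$.

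If $E$ is not null, any countable partition of $E$ has a part that is not null. We call the passage to such a part *refining* $E$. After refining, the following data do not depend on $r$:

- the number of periods, and the lists of pieces, ghosts, orientations and junction phases;
- the number of jump points at the end of each period, and which blocks have limit states at each of them;
- which jump points at time $T$ equal $x_L$ or $x_R$.

We give $E$ a separable metric by adding to $|\tilde r-r|$ the distances between:

- the times $t_k$ and the jump points;
- the junction functions $X,V,W$, extended by constants to $[0,T]$, in the maximum norm;
- the compact sets of pairs $(v,w)$ of each block at each jump point, in the Hausdorff distance.

Below, $r$ is fixed and $\tilde r\to r$ *in this metric*. We put $\delta=\tilde r-r$ and mark the objects belonging to $\tilde r$ by a tilde. The symbols $o$ and $O$ refer to this limit. By Lemma 2.1(c), $|\tilde U-U|\le C|\delta|$.

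The next lemma is a variant of the classical fact that infinite derivatives occur only on null sets [16].

**Lemma 6.1.** *Let $t:E\to\mathbb R$ be any function. For almost every $r\in E$, there is a sequence $\tilde r\to r$ in $E\setminus\{r\}$ along which $t(\tilde r)-t(r)=O(\delta)$.*

*Proof.* Let $E_0$ be the set where this fails. By separability, for each integer $R$ the set $E_0$ is a countable union of sets on which $|t(\tilde r)-t(r)|\ge R|\tilde r-r|$ for all pairs.

Let $F$ be one of these sets for $R=1$. Then $r=G(t(r))$ on $F$ for a Lipschitz function $G:\mathbb R\to\mathbb R$. For each $R$, the set $t(F)$ is a countable union of sets on which $G$ is $1/R$-Lipschitz. Hence $G'=0$ almost everywhere on $t(F)$, and $F=G(t(F))$ is null. □

Put $\Phi(y)=\sqrt{1+y^2}-1$ and $\lambda=\Lambda|\delta|$, where $\Lambda>0$ is a constant.

**Definition 6.2.** The *support inequalities* hold at times $(t,\tilde t)$ with tolerance $\theta$ if the following is true. For every block $B$, every limit state $(t,x,v,w)$ of $B$ with plane $\ell$, and every $y\in\tilde B(\tilde t)$,
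$$\pm\big[(\tilde U-\ell)(\tilde t,y)-\delta w\big]+\lambda\Phi(y-x)\ge-\theta|\delta|-o(\delta), \tag{7}$$
where $\pm$ is the sign of $B$. The same is required with $(r,t)$ and $(\tilde r,\tilde t)$ exchanged. The remainders are uniform.

**Lemma 6.3.** *Let $s$ lie in a period of $r$ that ends at $t^*$, and let $s<s^*\le t^*$. Let $\varphi$ be an increasing affine map from $[s,s^*]$ into the closure of the corresponding period of $\tilde r$, with $\varphi(t)-t=O(\delta)$. If the support inequalities hold at $(s,\varphi(s))$ with tolerance $\theta$, then they hold with the same tolerance at $(t,\varphi(t))$, uniformly for $t\in[s,s^*]$.*

*Proof.* By continuity, it suffices to obtain uniform estimates for $t<s^*$. We treat upstream blocks first, proving both inequalities for each block. By symmetry, it is enough to prove (7) for a positive block $B$.

For a state of $u_n$ in $B$, define
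$$\Psi=\min_{y\in\tilde B_n(\varphi(t))}\big\{(\tilde U_n-\ell)(\varphi(t),y)+\lambda\Phi(y-x)\big\}-\delta w .$$
We work in a bounded backward cone, at times bounded away from $s^*$, and let $n\to\infty$ with $r,\tilde r$ fixed. The minimizers stay bounded because of the penalty term. We write $\varepsilon_n$ for errors that vanish in this limit. At $t=s$, the hypothesis gives $\Psi\ge-\theta|\delta|-o(\delta)-\varepsilon_n$.

**Step 1: characteristics.** Follow a characteristic of $u_n$, using $\tilde t=\varphi(t)$ as the time variable. Its speed is $\dot x=f'(v)+O(\delta)+\varepsilon_n$. At a time without interactions, let $y$ be a minimizer and put $q=v-\lambda\Phi'(y-x)$.

Let $\sigma$ be the speed of the front of $\tilde u_n$ through $y$, or $0$ if there is none. Let $\tilde u^\pm$ be the traces at $y$, and let $\tilde f_n$ be the polygonal flux of $\tilde u_n$. We claim that
$$\sigma\tilde u^\pm-\tilde f_n(\tilde u^\pm)\ge\sigma q-\tilde f_n(q). \tag{8}$$

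- At an interior minimizer we have $\tilde u^-\le q\le\tilde u^+$, and (8) follows from (2).
- At the left end of a block of positive length we have $q\le\tilde u^+$. If the block is downstream there, then $\tilde u^-$ lies in a lower phase than $v$, and (2) applies again.
- If the block is upstream at that end, then $\tilde u^+$ lies in its lowest phase. So $q$ lies in the same convex phase, and (8) follows from (3) and convexity.
- The right end is symmetric. If the block is a single front, it is downstream at both ends, and $\tilde u^-<q<\tilde u^+$.

Now move $y$ backward with speed $\sigma$; it stays in the block. By (8), the lower left derivative of $\Psi$ is at least
$$\sigma q-f(q)-\sigma v+f(v)+(v-q)(\sigma-\dot x)-\varepsilon_n=f(v)-f(q)+(q-v)\dot x-\varepsilon_n .$$
Since $|q-v|\le\lambda$ and $f\in C^1$, the function $\Psi$ decreases at a rate of at most $o(\delta)+\varepsilon_n$.

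**Step 2: upstream states.** Suppose that $B$ is downstream at its left end. Let $(t,X,V,W)$ be the junction state, with plane $\ell_0$. Let $(\tilde t,\tilde X,\tilde V,\tilde W)$ be its counterpart, with plane $\tilde\ell_0$. By Lemma 5.2 and the choice of the metric, these states differ by $o(1)$, uniformly in $t$.

Both inequalities are known for the negative upstream block. They give
$$(\tilde U-\ell_0)(\tilde t,\tilde X)\le C|\delta|,\qquad(\tilde\ell_0-\ell_0)(t,X)\ge\delta W-\theta|\delta|-o(\delta). \tag{9}$$
On $\tilde B(\tilde t)$, the slopes of $\tilde U$ are at least $\tilde V+\mu$. Thus, for all $y\in\tilde B(\tilde t)$,
$$(\tilde U-\ell_0)(\tilde t,y)\ge\delta W-\theta|\delta|-o(\delta)-o(1)|y-X|+\mu(y-\tilde X). \tag{10}$$
A symmetric estimate holds if $B$ is downstream at its right end.

**Step 3: births.** Let a cell of $B$ with data $v,w,\ell$ be born at $(t,x)$. Assume that $\Psi\ge-(\theta+1)|\delta|$ for the incoming states in $B$. Let $y$ be a minimizer for the new state.

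By Lemma 4.1(b), $\Psi$ is a convex combination of the numbers
$$(\tilde U_n-\ell_i)(\tilde t,y)+\lambda\Phi(y-x)-\delta w_i \tag{11}$$
belonging to the incoming states. For a state in $B$, (11) is at least its own value of $\Psi$. By Lemmas 5.1(b) and 5.2, every other incoming state is within $\varepsilon_n$ of an upstream junction state.

Suppose that such a state occurs on the left, so that $x=X+\varepsilon_n$. The plane $\ell_r$ of the right outer state $u_r>v$ satisfies
$$(\tilde U-\ell_r)(\tilde t,\tilde X)\ge-C|\delta|-o(1)|\tilde X-X|-\varepsilon_n .$$
If $u_r$ belongs to $B$, this follows from the bound on its value of $\Psi$. Otherwise it follows from the right-hand version of (10). Subtract this from the first inequality in (9) and use $u_r-V\ge\mu$. For large $n$ we obtain
$$\tilde X-X\le C_1|\delta|. \tag{12}$$

If $y\ge X-C_1|\delta|$, then (10) and (12) show that (11) is at least $-\theta|\delta|-o(\delta)-\varepsilon_n$ for the upstream states on the left.

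If $y<X-C_1|\delta|$, then (10) and $v-V\ge\mu$ give directly
$$\Psi\ge(\mu-o(1))(X-y)-C|\delta|-\varepsilon_n\ge0,$$
provided $C_1$ was chosen large enough. Upstream states on the right are treated in the same way.

**Conclusion.** Fix a small $\eta>0$, take $\tilde r$ close to $r$, and then take $n$ large. By Steps 1 and 3, induction over the interaction times gives
$$\Psi\ge-\theta|\delta|-\eta|\delta|(1+t-s).$$
Errors do not add up at births, because Step 3 takes convex combinations. Letting $n\to\infty$ proves (7). □

## 7. Approximation of the variation by local translations

A *system of charts* consists of numbers $\tau$ and $\rho>0$ and finitely many triples $(O_i,\xi_i,\kappa_i)$. The $O_i$ are open intervals, and every interval of length $2\rho$ lies in one of them. Put
$$h_i(v)=\kappa_i-\xi_iv+\tau f(v).$$
We consider two properties at a time $s$, each required for every $r\in E$.

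**(A$_\theta$)** For large $n$, all states with $|t-s|\le\rho$ and $x\in O_i$ satisfy $|w-h_i(v)|\le\theta$.

**(B$_\theta$)** As $\tilde r\to r$, uniformly for $x\in O_i$,
$$|\tilde U(s+\delta\tau,x+\delta\xi_i)-U(s,x)-\delta\kappa_i|\le\theta|\delta|+o(\delta).$$

**Lemma 7.1.** *Let $s$ lie in the same period for all $r\in E$, and assume (A$_\theta$).*

*(a) (B$_\theta$) implies the support inequalities at $(s,s+\delta\tau)$ with tolerance $2\theta$, if $\Lambda$ is large.*

*(b) These inequalities with tolerance $\theta$, for any $\Lambda$, imply (B$_{2\theta}$) after an arbitrarily small shrinking of the intervals.*

*Proof.* Fix a chart and suppress the time $s$. Put
$$\hat U(y)=\tilde U(s+\delta\tau,y+\delta\xi_i)-\delta\kappa_i,\qquad F=\hat U-U .$$
Then $F=O(\delta)$. Hats denote translated blocks, junctions and slopes. For a plane $\ell$ with slope $v$,
$$(\tilde U-\ell)(s+\delta\tau,y+\delta\xi_i)=(\hat U-\ell)(y)+\delta h_i(v).$$
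Thus, up to $\theta|\delta|$, the bracket in (7) is $(\hat U-\ell)(y)$. The same holds with the two solutions exchanged. Corresponding junctions are $o(1)$ apart, and Lemma 5.3 describes both solutions near them.

(a) Take a limit state at $x$ in a positive block $B$, a chart containing $[x-\rho,x+\rho]$, and $y\in\hat B$. We claim that
$$(\hat U-\ell)(y)\ge F(\bar y)-o(\delta)\quad\text{for some }\bar y=y+o(1).$$
If $y\in B$, or if $y$ lies just beyond an end where $B$ is downstream, then $U(y)\ge\ell(y)$. We take $\bar y=y$.

Otherwise $y$ lies just beyond an upstream end, say $X<y\le\hat X$. On $(X,y)$ we have $\hat u=V+o(1)\ge v-o(1)$ and $u\le V-c$. Since $F=O(\delta)$, this forces $y-X=O(\delta)$. The claim follows with $\bar y=X$.

For $|y-x|\le\rho/2$, we now use (B$_\theta$). For other $y$, the penalty dominates the $O(\delta)$ terms if $\Lambda$ is large. The other inequalities are symmetric.

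(b) Write $e=2\theta|\delta|+o(\delta)$. In the interior of $B\cap\hat B$, the two support inequalities give $|F|\le e$.

Every other point $x$ lies between a junction and its counterpart, endpoints included. By symmetry, let this junction be the left end $X$ of a negative downstream block $B$. It suffices to show $F(x)\le e$, since exchanging the solutions gives the lower bound. There are three cases.

- Let $x\le X$. The point $\min(X,\hat X)$ is an endpoint of an interval common to both upstream blocks, so $F\le e$ there. By Lemma 5.3, $F$ decreases from that point to $x$.
- Let $x$ be interior to $B$, so that $x\le\hat X$. Take the plane $\ell$ of a limit state at $x$. Its slope is at most $V-\mu$, so $\hat U-\ell$ increases on $(x,\hat X)$. Hence $F(x)\le(\hat U-\ell)(\hat X)\le e$.
- Let $x$ lie at or beyond the right end $Y$ of $B$. Then $B$ is a single point, and by Lemma 5.3 it is downstream at both ends. We have $Y\le x\le\hat X\le\hat Y$, and the mirror image of the first case applies. □

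The next lemma deals with all degenerate interactions at once.

**Lemma 7.2.** *Assume (A$_\theta$) and (B$_\theta$) at a time $s$ in a period with final time $t^*=t^*(r)$. For almost every $r\in E$ there is $\tau^*$ with the following property. For every $x$ there are $\xi,\kappa$ such that all limit states at $(t^*,x)$ satisfy*
$$|w-\kappa+\xi v-\tau^*f(v)|\le C\theta. \tag{13}$$
*The constant $C$ depends only on the number of ghosts. In the last period, one can take $\tau^*=0$, and $\xi=0$ at $x_L$ and $x_R$.*

*Proof.* By Lemma 6.1, for almost every $r$ there is a sequence $\tilde r\to r$ along which $(\tilde t^*-t^*)/\delta$ converges to some $\tau^*$. Apply Lemmas 7.1(a) and 6.3 with $\varphi(s)=s+\delta\tau$ and $\varphi(t^*)=\tilde t^*$. We obtain the support inequalities at $(t^*,\tilde t^*)$ with tolerance $2\theta$.

Let $x$ be a jump point and $\tilde x$ its counterpart. Put
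$$H(v)=\tilde U(\tilde t^*,\tilde x)-U(t^*,x)-v(\tilde x-x)+f(v)(\tilde t^*-t^*).$$
Each pair $(v,w)$ of a block at $x$ is within $o(1)$ of a pair $(\tilde v,\tilde w)$ of the same block at $\tilde x$. The support inequalities, evaluated at $\tilde x$ and at $x$, read
$$\pm(H(v)-\delta w)\ge-2\theta|\delta|-o(\delta),\qquad\pm(H(\tilde v)-\delta\tilde w)\le2\theta|\delta|+o(\delta).$$
Therefore
$$|H(v)-\delta w|\le2\theta|\delta|+o(\delta)+o(1)|\tilde x-x|.$$
Two different values $v$ occur at $x$. Subtracting the corresponding estimates gives $\tilde x-x=O(\delta)$. We divide by $\delta$ and pass to a subsequence to obtain (13), with $\xi=\lim(\tilde x-x)/\delta$. In the last period $\tilde t^*=t^*=T$, and $\tilde x=x$ if $x\in\{x_L,x_R\}$.

Now suppose that $x$ is not a jump point. By Lemma 5.4, no junction ends there. For $t$ close to $t^*$ and large $n$, the base at time $t$ of a small backward cone around $(t^*,x)$ meets only rarefaction fronts and ghosts. The oscillation of $u_n$ on this base is arbitrarily small.

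The limit jump of $w$ across a ghost is constant in time, and it is at most $2\theta$ by (A$_\theta$). By Lemma 4.3(b), the oscillation of $w$ on the base is thus at most $C\theta$. Lemma 4.1(c) carries this bound to $(t^*,x)$. Since only one value $v$ occurs there, (13) holds with $\xi=0$ and a suitable $\kappa$. □

**Theorem 7.3.** *If $E$ is not null, then for every $\theta>0$ it has a subset that is not null and on which (A$_\theta$) and (B$_\theta$) hold at time $T$, with $\tau=0$. Each of $x_L,x_R$ lies in a chart with $\xi_i=0$.*

*Proof.* By Lemmas 4.1(c) and 2.1(c), both estimates pass from a time $s_1$ to a later time $s_2$, if the intervals are shortened by slightly more than $S(s_2-s_1)$ at each end. This holds regardless of the interactions in between.

At $t=0$, take $\tau=0$. Let $\xi$ be the derivative of $x_j$ along $\gamma$ in a chart around $x_j$, and $\xi=0$ in the other charts. The explicit form of the data gives both estimates, with any tolerance $\theta_0>0$, on sufficiently short intervals and on two half-lines. Transport them to a small rational time in the first period. We may take all chart data rational and refine $E$ so that they do not depend on $r$.

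Suppose that both estimates hold with tolerance $\theta_k$ at a time $s$ in the $k$-th period. Discard the null set of Lemma 7.2. By compactness, (13) holds with a larger constant on finitely many intervals covering $\mathbb R$, for all limit states with $t<t^*$ close to $t^*$. Replace the coefficients by nearby rational numbers, keeping those that vanish.

Choose rational times $s_1\in(s,t^*)$ and $s_2>t^*$, with $s_2$ in the next period and $s_2-s_1$ small compared with the overlaps of the intervals. In the last period take $s_2=T$. Refine $E$ so that all these choices are the same for every $r$. Then (A$_{C\theta_k}$) holds at $s_1$.

Apply Lemmas 7.1(a) and 6.3, now with $\varphi(s)=s+\delta\tau$ and $\varphi(s_1)=s_1+\delta\tau^*$. This is allowed for every sequence $\tilde r\to r$. Lemma 7.1(b) gives (B$_{C\theta_k}$) at $s_1$, and we transport both estimates to $s_2$.

After $K$ steps the tolerance is at most $C^K\theta_0$, with $C$ independent of $\theta_0$. □

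## 8. Proof of Theorem 3.2

*Proof of (i).* The Lipschitz constants of $I$ and $I_\Delta$ are bounded by $C\|g_u\|_\infty$. By approximation, we may therefore assume that $g$ is smooth.

We may also assume that $c_0$ and $c_N$ are constant along $\gamma$. To achieve this, add two fixed jumps outside the domain of dependence of $\{T\}\times[x_L,x_R]$. The objectives do not depend on the added parameters.

Suppose that (i) fails. The generalized gradient is the convex hull of the limits of gradients taken outside any given null set [6, Theorem 2.5.1]. Hence there are $\varepsilon_0>0$ and a set $E$, not null, on which $\gamma'$ exists and is bounded, with the following property. For each $r\in E$ there are $|\Delta_n|\to0$ and regular $p_n\to\gamma(r)$ such that
$$\big|\nabla I_{\Delta_n}(p_n)\cdot\gamma'(r)-(I\circ\gamma)'(r)\big|\ge\varepsilon_0\quad\text{for all }n. \tag{14}$$
Pass to subsequences as in Section 5.2 and apply Theorem 7.3. The resulting set is uncountable and separable, so it contains a point $r$ that is not isolated. Fix this $r$.

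Take a smooth partition of unity $(\chi_i)$ subordinate to the charts. Choose it so that a single $\chi_i$ equals $1$ near each jump point and near each of $x_L,x_R$. At $x_L$ and $x_R$, use the charts with $\xi_i=0$. Put $\xi=\sum\chi_i\xi_i$ and $\kappa=\sum\chi_i\kappa_i$. We suppress the time $T$.

We claim that
$$|\tilde U(x+\delta\xi(x))-U(x)-\delta\kappa(x)|\le\theta|\delta|+o(\delta)\quad\text{on }[x_L,x_R]. \tag{15}$$
Near jump points this is (B$_\theta$). Elsewhere $U$ is $C^1$. If $\chi_i(x)>0$, then (B$_\theta$) shows that, up to the same error,
$$\tilde U(x+\delta\xi)=U(x)+\delta(\xi-\xi_i)u(x)+\delta\kappa_i .$$
Averaging with the weights $\chi_i$ proves (15).

Likewise, (A$_\theta$) gives $|w+\xi v-\kappa|\le\theta$ for large $n$. The states depend continuously on the control near the regular point $p_n$. Integration therefore gives, for fixed $n$, $d=\gamma'(r)$ and small $\varepsilon$,
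$$|U_n(x+\varepsilon\xi(x);p_n+\varepsilon d)-U_n(x;p_n)-\varepsilon\kappa(x)|\le2\theta|\varepsilon|. \tag{16}$$

Write $\mathcal G(Z)=\int_{x_L}^{x_R}g(x,Z')\,dx$. If $Z_1'$ and $Z_2'$ have total variation below a fixed bound, then
$$|\mathcal G(Z_1)-\mathcal G(Z_2)|\le C_g\|Z_1-Z_2\|_{L^\infty(x_L,x_R)}. \tag{17}$$
Indeed, the difference of the integrands is $(Z_1-Z_2)'$ times a function of bounded variation, and one integrates by parts.

Define $Z^\delta$ by $Z^\delta(x+\delta\xi(x))=U(x)+\delta\kappa(x)$. For small $\delta$, the total variation of its derivative exceeds that of $u$ by at most $1$. Since $\xi(x_L)=\xi(x_R)=0$, a change of variables gives
$$\frac d{d\delta}\mathcal G(Z^\delta)\Big|_{\delta=0}=\int_{x_L}^{x_R}\big[\xi g_x+\xi'g+(\kappa'-\xi'u)g_u\big]\,dx=:\mathcal L(u),$$
where $g$ and its derivatives are evaluated at $(x,u(x))$.

By (15) and (17),
$$|(I\circ\gamma)'(r)-\mathcal L(u)|\le C_g\theta .$$
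The same computation with (16) gives
$$|\nabla I_{\Delta_n}(p_n)\cdot d-\mathcal L(u_n)|\le2C_g\theta .$$
Finally, $\mathcal L(u_n)\to\mathcal L(u)$ by Lemma 2.1(b). Since $C_g$ does not depend on $\theta$, this contradicts (14) if $3C_g\theta<\varepsilon_0$. □

*Proof of (ii).* The width of $D(p)$ in a coordinate direction is upper semicontinuous in $p$. By (i), it vanishes almost everywhere on each line in that direction. By Fubini's theorem, $D(p)$ is a single point $\zeta$ for almost every $p$.

Fix such a point $p$ and $\varepsilon>0$. On some ball around $p$, we have $|\nabla I_\Delta-\zeta|\le\varepsilon$ almost everywhere, for all fine partitions. So $p'\mapsto I_\Delta(p')-\zeta\cdot p'$ is $\varepsilon$-Lipschitz on this ball, and the same holds for the limit $I$. This is strict differentiability with $\nabla I(p)=\zeta$. Convergence in $L^k_{loc}$ follows by dominated convergence. □

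*Proof of Corollary 3.3.* The curves $\gamma_n$ are uniformly Lipschitz. Along a convergent subsequence, $\operatorname{dist}(-\gamma_n'(r),D(\gamma(r)))\to0$ for almost every $r$, by Definition 3.1. Weak convergence and Mazur's lemma give $-\gamma'(r)\in D(\gamma(r))$.

By (i), $(I\circ\gamma)'=\zeta\cdot\gamma'=-|\gamma'|^2$ for every $\zeta\in D(\gamma(r))$. In particular, $-\gamma'(r)$ is the element of least norm in $D(\gamma(r))$. Integration finishes the proof. □

## 9. Examples

### 9.1. Application to two-phase flow

Every flux that is real analytic on $[m,M]$ and not affine satisfies (F). This includes the Buckley–Leverett flux with gravity,
$$f(u)=\frac{u^2\big(1-G(1-u)^2\big)}{u^2+\nu(1-u)^2},\qquad0\le u\le1,\quad\nu>0,\ G\ge0 .$$
Take the tracking objective $g=\frac12(u-u_d(x))^2$ with $u_d\in C^1$. The Front-Tracking gradient then converges for almost every step function of initial saturations. A piecewise $C^1$ target is covered by adding the objectives of finitely many intervals.

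### 9.2. An exceptional control

Let $f(u)=u^2-u^4$ on $[-2,2]$, $g=1-u^2$, $[x_L,x_R]=[-1,0]$ and $T=1$. Consider the Riemann data $\gamma(r)=(r,-1,1)$ for $r$ near $0$. The solution is a stationary shock, so $I\circ\gamma\equiv0$. The chord of this shock touches the graph of $f$ at the interior point $0$. This is the situation in which an additional breakpoint appears in [13, Lemma 5.2].

Let $p_n=(0,-1+1/n,1-1/n)$, and let $0$ and $\pm(1-1/n)$ be nodes of $\Delta_n$. The discrete solution equals $0$ in a wedge around $x=0$, and all its speeds tend to zero. Hence
$$\partial_{x_1}I_{\Delta_n}(p_n)=g(-1+1/n)-g(0)\to-1 .$$
So the identity in Theorem 3.2(i) fails at $r=0$.

## 10. Summary

For $C^1$ fluxes made of finitely many strictly convex or concave arcs, the Front-Tracking gradient converges to the exact gradient at almost every step control. Its limits obey the chain rule almost everywhere along every absolutely continuous path in $\Omega$. The proof covers contact shocks, splitting shocks and simultaneous collisions. It gives no rate of convergence, and it does not treat general $BV$ controls, fluxes with affine parts, or infinitely many inflection points.
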